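# Supply and input/output point locations among rectangular barriers: separability, subquadratic time and minimum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without barriers, a rectilinear minisum problem splits into a horizontal problem and a vertical problem. We show that the split survives any number of barriers, provided that they are axis-parallel rectangles with disjoint interiors and that their perimeters are open to travel. The barrier distance is then a sum of distances in two planar networks of linear size.

Two algorithms follow. First, a supply point and the input/output (I/O) points of $n$ demand facilities, with integer demands at most $W$, can be located optimally in $\tilde O(n^{5/3}\log W)$ time, although the classical candidate set can have order $n^2$ points. Second, any number of supply and I/O points with nonnegative flows among them can be located optimally by one minimum cut, if each is confined to a barrier-free rectangle, a prescribed side of a facility, or the corners of a facility.

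The shape assumption matters. With two L-shaped barriers among the rectangles, locating one supply point is at least as hard as the decision version of $(\min,+)$-convolution.

**Scope and purpose**

Material on a shop floor has to go around machines and departments. A planner who chooses supply locations and drop-off points therefore seems to lose the main convenience of rectilinear models, which is that the two coordinates can be treated separately. This paper restores that convenience for layouts of rectangular departments. It gives a faster exact method for one supply point and a polynomial exact method for many interacting points in prescribed areas. Supply facilities are modeled as points throughout.

**Keywords:** Minisum location, I/O point location, Rectangular barriers, Rectilinear metric, Planar networks, Minimum cut

## 1. Introduction

The rectilinear metric owes much of its popularity in layout planning to separability. A single new facility is located by computing two weighted medians (Francis et al. [1]), and several interacting facilities by computing minimum cuts (Picard and Ratliff [2]).

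Work on barriers has instead relied on finite candidate sets. Larson and Sadiq [3] reduced the minisum problem to a grid of traversal lines. Batta et al. [4] added forbidden regions, and Savaş et al. [5] and Date and Nagi [6] treated new facilities that occupy space. Wang et al. [7] let the rectangular barriers be the demand facilities themselves, each with an I/O point to be chosen on its perimeter. They locate a supply point and the $n$ I/O points in $O(n^6)$ time. For point demands among rectangles, Kusakari and Nishizeki [8] gave an output-sensitive algorithm for a constant number of demands, and Choi et al. [9] studied weighted demands.

Two quadratic obstacles remain however well a grid method is implemented. The grid can have order $n^2$ points, and there are order $n^2$ distances between demands and barrier corners. To our knowledge, no subquadratic algorithm was known when the numbers of demands and barriers are both of order $n$.

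Less is known when the facilities exchange material with one another. Montreuil and Ratliff [10] located I/O stations with the barriers ignored. With travel around the departments, the problem has been approached by branch and bound (Kim and Kim [11]) and by heuristics (Arapoglu et al. [12]). Wang et al. [7] name several supply facilities and non-rectangular shapes as directions for further work.

The starting point of this paper is that, among axis-parallel rectangles with disjoint interiors, *one path minimizes horizontal travel and vertical travel at the same time* (Theorem 1). Three further results are obtained.

- The supply point problem of [7], with integer demands at most $W$, is solvable in $\tilde O(n^{5/3}\log W)$ time (Theorem 2).
- Any number of interacting points can be located by one minimum cut if each is confined to a barrier-free rectangle, to the corners of a facility, or to a path that ascends to the right. A prescribed side is a special case (Theorem 3).
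- If two barriers may be L-shaped, the supply point problem contains the decision version of $(\min,+)$-convolution (Theorem 4).

The closest earlier structural result is due to de Rezende et al. [13]. They showed that shortest paths among rectangles are monotone in one coordinate and computed them by a plane sweep. Our staircases and our sweep come from their work. What we add is that the sweep also bounds the vertical length of *every* path, however long that path is horizontally. Kim et al. [14] made the related observation that certain bisectors among rectangles are axis-parallel. In a rectilinear polygon without holes there is an analogous decomposition into two trees, which underlies the median algorithm of Chepoi and Dragan [15]. For sums of distances in planar networks we use the results of Cabello [16] and Gawrychowski et al. [17] as a subroutine.

Section 2 states the models and Section 3 proves separability. Section 4 treats one supply point and Section 5 treats many interacting points. Section 6 considers L-shaped facilities, and Section 7 concludes.

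## 2. Problem formulation

The *floor* is an axis-parallel rectangle containing facilities $F_1,\dots,F_n$. Each facility is a closed axis-parallel rectangle of positive area or a single point. No facility meets the interior of another, but facilities may touch. We write $\partial F_i$ for the perimeter of $F_i$, which for a point facility is the point itself. A facility $[l,r]\times[b,t]$ *spans* the height $y$ if $b<y<t$.

A point is *free* if it lies in the interior of no facility. Thus every perimeter is free, even where two facilities touch. A *zone* is a closed axis-parallel rectangle of free points in the floor. It may degenerate to a segment or a point.

A *feasible path* $\pi$ is a finite chain of horizontal and vertical segments of free points. Let $h(\pi)$ and $v(\pi)$ be its total horizontal and vertical lengths. For free points or sets of free points $A$ and $B$, put

$$d(A,B)=\inf_\pi\,[h(\pi)+v(\pi)],\qquad h(A,B)=\inf_\pi h(\pi),\qquad v(A,B)=\inf_\pi v(\pi),$$

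where $\pi$ ranges over the feasible paths from $A$ to $B$. Clearly $d\ge h+v$. It makes no difference whether paths may leave the floor, because projecting a path onto the floor keeps it feasible and increases neither length.

The first problem is that of [7]. Given integer demands $0\le w_i\le W$, where $W\ge 2$,

$$\text{minimize }\sum_{i=1}^n w_i\,d(X_0,X_i)\quad\text{subject to } X_i\in\partial F_i\ \ (i=1,\dots,n). \tag{1}$$

The supply point $X_0$ ranges over all free points of the floor, or over a union of $m$ given zones.

In the second problem there are $k$ points, which may be supply points or I/O points. They have admissible sets $S_1,\dots,S_k$ of free points of the floor, and flows $w_{ij}\ge0$:

$$\text{minimize }\sum_{i<j} w_{ij}\,d(X_i,X_j)\quad\text{subject to } X_i\in S_i\ \ (i=1,\dots,k). \tag{2}$$

Running times count arithmetic operations and comparisons. The notation $\tilde O$ hides factors polylogarithmic in the number of input objects.

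## 3. Separation of horizontal and vertical travel

From any free point we can draw a north-east *staircase*, that is, an infinite feasible path along which both coordinates are nondecreasing and unbounded. Move right, and whenever a facility blocks the way, climb its left side to the top. After passing all facilities, alternate unit steps up and right. Staircases in the other three diagonal directions are obtained in the same way.

A *spine* $K$ is a feasible path, infinite in both directions, along which $y$ is nondecreasing and takes every real value. Let $\kappa(y)$ be its least abscissa at height $y$. The points on or to the right of $K$ form the closed set $\{x\ge\kappa(y)\}$. The interior of a facility is connected and misses $K$, so it lies wholly on one side.

Let $g:\mathbb R\to\mathbb R$ be 1-Lipschitz and let $E=[l,r]\times[b,t]$ be a facility of positive area. Define

$$(T_Eg)(y)=\begin{cases}\min\{g(b)+y-b,\ g(t)+t-y\},& b<y<t,\\ g(y),&\text{otherwise.}\end{cases}$$

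Since $|g(t)-g(b)|\le t-b$, the two formulas agree at $b$ and $t$. Hence $T_Eg$ is 1-Lipschitz.

Fix a spine $K$ and a point or vertical segment $B\subset K$. Let $g_0(y)$ be the distance from $y$ to the set of heights of $B$. List the facilities of positive area to the right of $K$ as $E_1,E_2,\dots$, in nondecreasing order of right abscissa, and put $g_j=T_{E_j}g_{j-1}$. Let $j(x)$ be the number of these facilities with right abscissa at most $x$, and define

$$\varphi(x,y)=g_{j(x)}(y).$$

**Lemma 1.**

(i) *On and to the left of $K$ we have $\varphi(x,y)=g_0(y)$.*

(ii) *Every feasible path $\pi$ from $Z'$ to $Z$ satisfies $v(\pi)\ge|\varphi(Z)-\varphi(Z')|$.*

(iii) *Every free point $Z$ on or to the right of $K$ is reached from $B$ by a feasible path of vertical length $\varphi(Z)$ that first follows $K$ and afterwards never moves left.*

**Proof.** (i) If $(x,y)$ is on or to the left of $K$, then every $E_j$ that spans $y$ has right abscissa greater than $x$. So the first $j(x)$ operators do not change the value at $y$.

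(ii) On a vertical line $\varphi$ is 1-Lipschitz. Now take a free horizontal segment from $(x,y)$ to $(x',y)$ with $x<x'$. No facility that spans $y$ has right abscissa in $(x,x']$, since its interior would meet the segment. Thus $\varphi$ is constant on the segment. Summing over the segments of $\pi$ gives the claim.

(iii) Let $Z=(x,y)$. We use induction on $j(x)$. Since $Z$ is free, any $E_j$ with an interior point at height $y$ and abscissa at most $x$ has $j\le j(x)$.

Suppose first that no $E_j$ with $j\le j(x)$ spans $y$. Then $\varphi(Z)=g_0(y)$, and the segment from $(\kappa(y),y)$ to $Z$ is free. Start at the point of $B$ whose height is nearest to $y$, follow $K$ to $(\kappa(y),y)$, and move right to $Z$.

Otherwise let $E_j=[l,r]\times[b,t]$ be the last facility with $j\le j(x)$ that spans $y$. By this choice the segment from $(r,y)$ to $Z$ is free, and

$$\varphi(Z)=g_j(y)=g_{j-1}(c)+|y-c|\quad\text{for some } c\in\{b,t\}.$$

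The corner $Z'=(l,c)$ is free and lies on or to the right of $K$. No $E_i$ with $j(l)<i<j$ spans $c$, because its right abscissa is in $(l,r]$ and its interior would then meet that of $E_j$. Hence $\varphi(Z')=g_{j-1}(c)$. Since $j(l)<j(x)$, induction gives a path to $Z'$. Continue it through $(r,c)$ and $(r,y)$ to $Z$. ∎

**Theorem 1.** *Let $A$ be a free point or the perimeter of a facility, and let $Z$ be a free point. Some feasible path from $A$ to $Z$ has both the least possible horizontal length and the least possible vertical length. Consequently*

$$d(A,Z)=h(A,Z)+v(A,Z).$$

**Proof.** Write $A$ as the perimeter of $[l,r]\times[b,t]$, with $l=r$ and $b=t$ in the case of a point. From each corner draw a staircase in the outward diagonal direction. Each side, together with the staircases at its ends, forms an infinite curve.

The point $Z$ lies on or beyond one of these four curves. This is clear if its abscissa is in $[l,r]$ or its height is in $[b,t]$. Otherwise, by symmetry, let $Z=(x,y)$ with $x>r$ and $y>t$. If the north-east staircase reaches height $y$ at an abscissa at most $x$, then $Z$ is on or to the right of the right curve. If not, the staircase passes abscissa $x$ below $Z$, and $Z$ is above the top curve.

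After a rotation we may assume that $Z=(x,y)$ is on or to the right of the right curve. This curve is a spine. Apply Lemma 1 to it, with $B$ the right side of $A$. Following the spine away from $B$ never moves left. Hence the path in (iii) has horizontal length $x-r$ and vertical length $\varphi(Z)$.

Every path from $A$ to $Z$ has horizontal length at least $x-r$. By (i), $\varphi$ vanishes on $A$, so by (ii) every such path also has vertical length at least $\varphi(Z)$. ∎

The same sweep gives an exchange inequality, which is needed in Section 5.

**Lemma 2.** *Suppose that there are feasible paths from $P$ to $P'$ and from $Q$ to $Q'$ along which $y$ never decreases. Then*

$$v(P,Q)+v(P',Q')\le v(P,Q')+v(P',Q).$$

*The same holds for $h$, with $x$ in place of $y$.*

**Proof.** The inequality is additive under concatenation of either path. It is an equality if either path is a horizontal segment. So we may assume that both paths are vertical segments and, by symmetry, that $PP'$ is not to the right of $QQ'$.

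Extend $PP'$ to a spine by a south-west staircase from $P$ and a north-west staircase from $P'$. Both $Q$ and $Q'$ are on or to the right of it. Let $g_j$ and $g'_j$ be the functions obtained with $B=\{P\}$ and $B=\{P'\}$. Let $x$ be the abscissa of $QQ'$. By Lemma 1, $v(P,\cdot)$ and $v(P',\cdot)$ are given on $QQ'$ by $g_{j(x)}$ and $g'_{j(x)}$. It therefore suffices to show that $g_j-g'_j$ is nondecreasing for every $j$.

This holds for $j=0$, because $P$ is not higher than $P'$. Suppose that $g-g'$ is nondecreasing, and let $E$ have height range $[b,t]$. On that interval $T_Eg$ has slope $+1$ up to the point

$$\tfrac12\,[\,b+t+g(t)-g(b)\,]$$

and slope $-1$ after it. The corresponding point for $g'$ is no larger, since $g'(t)-g'(b)\le g(t)-g(b)$. Thus $T_Eg-T_Eg'$ is nondecreasing on $[b,t]$. It equals $g-g'$ outside $(b,t)$, so it is nondecreasing everywhere. ∎

## 4. Simultaneous location of one supply point and the I/O points

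For a fixed supply point $X$, each I/O point in (1) should be a nearest point of its perimeter. By Theorem 1 the resulting cost is

$$f(X)=H(X)+V(X),\qquad H(X)=\sum_i w_i\,h(X,\partial F_i),\qquad V(X)=\sum_i w_i\,v(X,\partial F_i).$$

The function $V$ is constant on free horizontal segments, and $H$ is constant on free vertical segments. It will thus be enough to know one number for each line of the grid, rather than one for each grid point.

Mark the corners of the floor, of the facilities and of the $m$ zones. A point facility counts as a corner. Put $N=n+m$. A *horizontal traversal line* is a maximal free horizontal segment of the floor that contains a marked point. Distinct lines of this kind are disjoint. A *wall* is the left side of the floor or the right side of a facility of positive area.

The network $G_v$ has one node for each horizontal traversal line. These lines cut the walls into pieces. Each piece is an edge, of its own length, between the two lines at its ends.

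The lines and the wall pieces form a plane figure, and contracting each line to a point shows that $G_v$ is planar. A line that meets the relative interior of a wall has its left end there, so there are $O(N)$ edges. The network is built in $O(N\log N)$ time by shooting horizontal rays from the marked points in a standard sweep and sorting along each wall. Exchanging the coordinates defines vertical traversal lines and a network $G_h$.

We regard each edge as a continuum of points. For a free point $Z$ of the floor, define $\rho(Z)\in G_v$ as follows. If $Z$ is on a horizontal traversal line, $\rho(Z)$ is that node. Otherwise slide $Z$ left until it is blocked. It stops at an interior point of an edge, and this point is $\rho(Z)$.

**Lemma 3.** *The map $\rho$ is constant on free horizontal segments of the floor. It maps every free vertical segment of the floor onto a path of $G_v$, preserving heights. Moreover, $v(Z,Z')$ is the distance between $\rho(Z)$ and $\rho(Z')$ in $G_v$.*

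**Proof.** The first statement is immediate.

Cut a free vertical segment at the horizontal traversal lines that it meets, and let $\sigma$ be the relative interior of one piece. Take $Z\in\sigma$, and let $\bar Z$ be the point where it stops when slid left. The segment $\bar ZZ$ meets no horizontal side of a facility or of the floor, since otherwise $Z$ would lie on a traversal line. So any facility of positive area that touches $\bar ZZ$ spans its height, and therefore lies wholly to its left or wholly to its right.

It follows that $\bar ZZ$ stays free under small vertical shifts. The points of $\sigma$ near $Z$ are thus mapped to the same edge as $Z$. By connectedness, all of $\sigma$ is mapped to one edge. The set of free points is closed, so the ends of $\sigma$ are also joined to that edge by free horizontal segments. This proves the second statement.

A feasible path $\pi$ in the floor is therefore mapped to a walk of length $v(\pi)$. Conversely, edges are free vertical segments and nodes are free horizontal segments. So every walk yields a feasible path whose vertical length is the length of the walk. ∎

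**Lemma 4.**

(i) *In a given zone, $f$ is minimized at the crossing of two traversal lines: one that minimizes $V$ among the horizontal lines meeting the left side of the zone, and one that minimizes $H$ among the vertical lines meeting its bottom side.*

(ii) *Over the whole floor, $f$ is minimized at a point of some horizontal traversal line.*

**Proof.** The vertical sides of $F_i$ begin and end on horizontal traversal lines. By Lemma 3, $\rho(\partial F_i)$ is a union of nodes and whole edges. Along any edge, the distance to this set is either zero or the minimum of two affine functions. Hence $V$ is concave along a free vertical segment between consecutive horizontal traversal lines. The same holds for $H$ in the other direction.

In a zone with lower left corner $(a,c)$ we have $f(x,y)=H(x,c)+V(a,y)$. The corners of the zone are marked, so (i) follows.

A free point that is on no horizontal traversal line can be moved both up and down until it meets one. Neither move changes $H$, and by concavity one of them does not increase $V$. This gives (ii). ∎

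The concavity argument is the one used in [3, 7]. Separability allows the two traversal lines to be chosen independently. It remains to evaluate $V$ and $H$ on all lines at once, and for this we use the following published result.

**Planar distance sums** (Gawrychowski et al. [17], improving Cabello [16, Theorem 1]). *In a strongly connected planar directed graph with $N$ vertices and nonnegative arc lengths, the sums $\sum_t \operatorname{dist}(s,t)$, for all vertices $s$, can be computed in $\tilde O(N^{5/3})$ total time.*

**Lemma 5.** *The values of $V$ at all nodes of $G_v$ can be computed in $\tilde O(N^{5/3}\log W)$ time. The same holds for $H$ and $G_h$.*

**Proof.** The network $G_v$ is connected, by Theorem 1 and Lemma 3. Replace each edge by two opposite arcs. For each facility add a vertex $u_i$, with an arc of length zero into $u_i$ from every line that meets $\partial F_i$. Give the reverse arcs a length greater than the total length of $G_v$.

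The new arcs can be drawn inside $F_i$, and for a point facility $u_i$ is a pendant vertex. So the graph is planar and strongly connected. A line meeting $\partial F_i$ contains a corner of $F_i$ or ends on one of its sides. There are thus $O(N)$ new arcs, and they are found while the network is built.

A shortest path starting at a node $s$ of $G_v$ uses no reverse arc. Since $\rho(\partial F_i)$ consists of nodes and whole edges, Lemma 3 gives $\operatorname{dist}(s,u_i)=v(s,\partial F_i)$.

Compute all distance sums in this graph. Then, for each binary position $e$, attach a pendant vertex by zero-length arcs to each $u_i$ for which bit $e$ of $w_i$ is 1, and compute the sums again. The increase at $s$ is the sum of $v(s,\partial F_i)$ over these indices $i$. Multiplying by $2^e$ and adding over the $O(\log W)$ positions gives $V(s)$. ∎

**Algorithm 1.**

*Step 1:* If the supply point may lie anywhere, take as zones the horizontal traversal lines through the corners of the floor and of the facilities. Build $G_v$ and $G_h$.

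*Step 2:* Compute $V$ and $H$ at all nodes by Lemma 5.

*Step 3:* Find the best point of each zone by Lemma 4(i). Let $X_0$ be the best of these points.

*Step 4:* Repeat Steps 1–3 with $X_0$ as the only positive demand and with the sides of the facilities as zones, using Dijkstra's algorithm in Step 2. For each $F_i$, let $X_i$ be the best point found on its sides.

**Theorem 2.** *For the layouts of Section 2 and integer demands at most $W$, Algorithm 1 solves problem (1) over the whole floor in $\tilde O(n^{5/3}\log W)$ time. With $m$ given zones, it solves (1) and finds the best supply point of every zone in $\tilde O((n+m)^{5/3}\log W)$ time.*

**Proof.** Correctness follows from Theorem 1 and Lemma 4. For the whole floor there are $m=O(n)$ zones.

Step 1 takes $O(N\log N)$ time. For Step 3, sweep a vertical line from left to right. Keep the horizontal traversal lines that it meets in a balanced search tree, ordered by height and storing subtree minima of $V$. The left side of a zone is then one range-minimum query. At equal abscissae, process insertions, then queries, then deletions. Together with the symmetric sweep for $H$, this takes $O(N\log N)$ time.

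Step 4 takes $O(n\log n)$ time, since it needs one shortest path computation in each network. So Step 2 dominates. ∎

Any faster algorithm for planar distance sums therefore improves Theorem 2 directly. For a simple implementation, one may instead run Dijkstra's algorithm from every facility in the two networks. This takes $O(n^2\log n)$ time for the whole floor and allows real demands.

## 5. Several supply points and interacting I/O points

In problem (2) an I/O point serves many partners, so it can no longer be chosen as a nearest point. Call an admissible set *regular* if it is one of the following:

(a) a zone, such as a fixed point, an open area reserved for a supply point, or all or part of one side of a facility;

(b) the four corners of a facility;

(c) a feasible path along which neither coordinate decreases, such as the left and top sides of a facility together, or its bottom and right sides together.

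In this section $N$ is the total number of vertices of the floor, the facilities and the admissible sets. Their abscissae and ordinates are the *grid values*, and a *grid point* is a point both of whose coordinates are grid values. The next lemma is a version of the grid reduction of [3]. We state it in a form that also serves in Section 6.

**Lemma 6.** *Suppose that the interior of every facility is a union of open rectangles and that every $S_i$ is a union of closed, possibly degenerate, rectangles, all with grid coordinates. Then (2) has an optimal solution consisting of grid points.*

**Proof.** Choose $\theta$ uniformly in $(0,1)$. If $a<a'$ are consecutive grid values, round the coordinate $(1-\lambda)a+\lambda a'$ to $a'$ when $\lambda>\theta$ and to $a$ otherwise. This map is nondecreasing, fixes the grid values, and is the identity on average.

Apply it to both coordinates. Every closed half-plane bounded by a grid line is mapped into itself, and hence so is every $S_i$. An axis-parallel segment misses an open rectangle exactly when it lies in one of the four closed half-planes outside its sides. So rounding the ends of a free segment gives a free segment. By monotonicity its expected length is unchanged.

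Now take any solution, together with feasible paths in the floor joining its pairs of points. For some $\theta$, rounding gives a grid solution whose cost is at most the weighted length of these paths. There are finitely many grid solutions, so the best of them is optimal. ∎

**Theorem 3.** *For the layouts of Section 2, problem (2) with regular admissible sets and nonnegative flows is solvable in strongly polynomial time. It reduces to one minimum cut in a network with $O(kN)$ nodes and $O(k^2N^2)$ arcs.*

**Proof.** By Lemma 6 we may restrict each $X_i$ to grid points. In cases (a) and (b), describe $X_i$ by two independent integer variables. These are the rank $\xi_i$ of its abscissa and the rank $\eta_i$ of its ordinate among those available in $S_i$. In case (c), use a single variable $\xi_i=\eta_i$, the rank of $X_i$ among the grid points along the path. Ranks start at 0, and each variable takes $O(N)$ values.

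Two admissible positions with the same $\xi_i$ coincide or are joined by a free vertical segment. Hence $h(X_i,X_j)$ depends only on $(\xi_i,\xi_j)$. Likewise $v(X_i,X_j)$ depends only on $(\eta_i,\eta_j)$. By Theorem 1 the objective is a sum of terms $c(\xi,\xi')$ in two variables, each of the form $w_{ij}h$ or $w_{ij}v$.

Raising $\xi_i$ by one moves $X_i$ along a feasible path on which $x$ does not decrease. The same holds for $\eta_i$ and $y$. By Lemma 2, every term satisfies

$$\Delta(s,s'):=c(s,s')+c(s-1,s'-1)-c(s-1,s')-c(s,s'-1)\le0 .$$

The rest is the standard reduction of such functions to a cut [2, 18, 19]. For $s\ge1$, let $z_s$ be 1 if $\xi\ge s$ and 0 otherwise, and define $z'_{s'}$ from $\xi'$ in the same way. Telescoping gives

$$c(\xi,\xi')=c(\xi,0)+c(0,\xi')-c(0,0)+\sum_{s,s'\ge1}\Delta(s,s')\,z_sz'_{s'} .$$

The first three terms are affine in the binary variables. Also $\Delta\,z_sz'_{s'}=\Delta\,z_s+|\Delta|\,z_s(1-z'_{s'})$.

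Make each binary variable a node, with value 1 meaning that the node is on the source side of the cut. Add the following arcs:

- for each term $|\Delta|\,z_s(1-z'_{s'})$, an arc from $z_s$ to $z'_{s'}$ of capacity $|\Delta|$;
- for each linear term $\lambda z$, an arc of capacity $|\lambda|$, going from $z$ to the sink if $\lambda>0$ and from the source to $z$ if $\lambda<0$;
- an arc of infinite capacity from each $z_{s+1}$ to $z_s$.

The finite cuts correspond exactly to the grid solutions, and capacity differs from cost by a constant. The required values of $h$ and $v$ are network distances by Lemma 3, so all capacities are computed in strongly polynomial time. ∎

A whole perimeter is the union of two sets of type (c). This gives an exact method when some points may lie anywhere on a perimeter.

**Algorithm 2.**

*Step 1:* Form the grid and compute $h$ and $v$ between the admissible grid points.

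*Step 2:* For each point that may lie anywhere on a perimeter, select either the left and top sides or the bottom and right sides. For every such selection, compute the minimum cut of Theorem 3.

*Step 3:* Return the best solution found.

If $r$ of the admissible sets are whole perimeters and the others are regular, Algorithm 2 solves (2) with $2^r$ minimum cuts.

When several points may share a perimeter, the factor $2^r$ cannot be replaced by a polynomial unless P = NP. The argument is a familiar one (compare Karzanov [20]). Take a single square facility, and fix three terminals that divide its perimeter into equal arcs. Let all other points range over the perimeter, on which $d$ is the shorter arc length. Cut each arc at a uniformly random position and move every point to the terminal in its piece. The expected cost does not increase. So the problem is the three-terminal cut problem, which is NP-hard [21].

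## 6. Non-rectangular facilities

We now allow two facilities to be L-shaped. As before, only interiors are closed to travel. Given integer sequences $\alpha_0,\dots,\alpha_{q-1}$, $\beta_0,\dots,\beta_{q-1}$ and $\gamma_0,\dots,\gamma_{2q-2}$, let

$$\mu=\min_{0\le i,j<q}\,(\alpha_i+\beta_j+\gamma_{i+j}).$$

Deciding whether $\mu\ge0$ is the decision version of $(\min,+)$-convolution. Cygan et al. [22] showed that an $O(q^{2-\varepsilon})$ algorithm for it computes the whole convolution in time $q^{2-\varepsilon/2}$, up to logarithmic factors. For polynomially bounded entries, the convolution was only recently shown to be computable in truly subquadratic time, with an exponent very close to 2 [23].

**Theorem 4.** *From such sequences one can construct, in $O(q)$ time, an instance of (1) whose optimal value determines $\mu$. It has two L-shaped facilities and $O(q)$ rectangles and points. Its coordinates are integers of size $O(q)$, and its demands are bounded by a polynomial in $q$ and the largest absolute entry.*

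Extending Theorem 2 to these layouts would therefore give an $\tilde O(q^{11/6})$ algorithm for $(\min,+)$-convolution with polynomially bounded entries.

**Proof.** By padding with large entries, assume that $q=2^p\ge4$.

*The barriers.* The floor is $[-p-2,\,2q+1]\times[-q-2,\,q+2]$. The upper L-shaped facility is

$$\big([-p-1,-p]\times[0,q+1]\big)\ \cup\ \big([-p-1,2q]\times[q,q+1]\big),$$

and the lower one is its mirror image in the $x$-axis. They enclose the chamber $[-p,2q]\times[-q,q]$. The chamber can be entered only across the line $x=2q$, or along the passage from $(-p-1,0)$ to $J=(-p,0)$.

Let $C_0=\{0\}$. For $s=1,\dots,p$ and each $c\in C_{s-1}$, place the rectangle

$$[-p+s-1,\,-p+s]\times[c-q/2^s,\ c+q/2^s],$$

and put $C_s=\{c\pm q/2^s: c\in C_{s-1}\}$. Consecutive points of $C_{s-1}$ are $4q/2^s$ apart, so these $q-1$ rectangles have disjoint interiors. The set $C_p$ consists of the heights $y_j=2j-q+1$ for $0\le j<q$. All these barriers have demand zero.

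Apply Lemma 1 to the rectangles alone, with the line $x=-p$ as spine and $B=\{J\}$. By induction on $s$, the function obtained after level $s$ is $q-q/2^s+\operatorname{dist}(y,C_s)$. Put $\delta(y)=\operatorname{dist}(y,C_p)$, and let $R$ be the zone $[0,q-1]\times[y_0,y_{q-1}]$. For $X=(x,y)\in R$, the path of Lemma 1(iii) stays in the chamber and never moves left. Hence, in the full layout,

$$d(J,X)=x+p+q-1+\delta(y).$$

*The demand points.* For $1\le\sigma\le2q-3$, place the point $U_\sigma=(2q-p-1-\sigma,\ q+1)$ on top of the upper facility. A path from $U_\sigma$ to $X\in R$ uses the passage or touches the line $x=2q$. The shortest paths of these two kinds give

$$d(U_\sigma,X)=\min\{\,4q+p+1-\sigma+x+\delta(y),\ \ 3q+p+2+\sigma-x-y\,\}. \tag{3}$$

At $X_{ij}=(i,y_j)$ this becomes

$$d(U_\sigma,X_{ij})=4q+p+1-j-|i+j-\sigma| .$$

For the mirror image $U'_\sigma$, the same formula holds with $j$ replaced by $j'=q-1-j$.

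Also place demand points at $(\sigma,y_{q-1})$ and $(q-1,y_\sigma)$ for $1\le\sigma\le q-2$, and at the four corners of $R$. Up to affine functions of $(i,j)$, the distances from the first two kinds to $X_{ij}$ are $|i-\sigma|$ and $2|j-\sigma|$. The distances from the corners are constants plus $\pm i\pm2j$, with all four sign patterns.

*The demands.* Every finite sequence $(e_s)$ is an affine function of $s$ plus

$$\tfrac12\sum_\sigma(e_{\sigma+1}-2e_\sigma+e_{\sigma-1})\,|s-\sigma|,$$

where $\sigma$ runs over the interior indices. With nonnegative demands we can therefore produce, up to affine terms, any concave sequence in $i+j$, any concave sequence in $i+j'$, and any convex sequences in $i$ and in $j$.

Let $M$ be twice the largest absolute entry of the input. Choose the four sequences

$$\gamma_{i+j}-M(i+j)^2,\qquad -M(i+j')^2,\qquad \alpha_i+2Mi^2,\qquad \beta_j+2Mj^2 .$$

The first two are concave and the last two are convex. Their quadratic terms cancel in the sum. Use the corners of $R$ to cancel the remaining linear terms. The objective then satisfies

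$$f(X_{ij})=\alpha_i+\beta_j+\gamma_{i+j}+\text{constant}. \tag{4}$$

Finally, let $\Lambda$ be an integer exceeding the present value of $f(X_{00})$, and add $\Lambda$ to the demands at two opposite corners of $R$. The sum of the distances to these two corners is constant on $R$, so (4) persists. At every free integer point outside $R$ this sum is larger by at least 2, so such a point is worse than $X_{00}$.

*The optimum.* Lemma 6, applied with the integers as grid values, shows that some integer point is optimal. It must lie in $R$. For fixed $x$, each distance to a demand point is concave in $y$ on $[y_j,y_{j+1}]$. For $U_\sigma$ and $U'_\sigma$ this follows from (3), and for the other points the distance is affine there. Hence some $X_{ij}$ is optimal.

By (4), the optimal value is $\mu$ plus a constant, which is found in $O(q)$ time by evaluating $f(X_{00})$. All demands are multiples of $1/16$ and are polynomially bounded in $q$ and $M$. Multiplying them by 16 makes them integers. ∎

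## 7. Conclusion

Among axis-parallel rectangular barriers with disjoint interiors, horizontal and vertical travel can be minimized independently. Each is measured in a planar network of linear size, and each satisfies an exchange inequality. The first property allows a supply point and its I/O points to be located without examining the quadratic grid of candidates. The second extends the minimum cut method of rectilinear multifacility location to layouts with barriers, for points confined to zones, corners or ascending paths. With two L-shaped barriers the coordinates are coupled again, strongly enough to encode $(\min,+)$-convolution.

We do not know whether the exponent $5/3$ is optimal for rectangles. The networks $G_v$ and $G_h$ are special, since every edge length is a difference of coordinates, and this may permit a faster method. Theorems 2 and 3 also do not cover supply facilities that occupy space. Theorem 1 does apply to every fixed placement of rectangular supply facilities, and it may be useful in the placement models of [5, 6, 7].
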